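# How Much Information Can *m* Bits of Memory Retain About a Continuous Source?

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A memory with $w=2^m$ states reads $n$ independent inputs, drawn from a common continuous distribution, one at a time. Let $J_n(w)$ be the largest mutual information that its final state can retain about every one of these inputs. Entropy alone gives $nJ_n(w)\le\ln w$. We show that, as $w\to\infty$, the best memory falls short of this bound by exactly one nat, $nJ_n(w)=\ln w-1+o(1)$, if and only if $w=o(n)$. If $w/n\to\infty$, the shortfall tends to zero. The upper bound holds for arbitrary independent inputs, and even for rules with access to the whole sequence. It is matched by a deterministic rule that stores a quantized running maximum. For rules that ignore the order of the inputs, the loss of one nat persists as long as $w\to\infty$ and $\ln w=o(\sqrt n)$.**

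*Index Terms*—**Memory, mutual information, maximin problem, likelihood ratio, Poisson approximation, total correlation.**

## I. A Problem in Distributed Storage

Venkatesh and Franklin [1], taking up a question of Komlós, asked how much one bit of memory can remember about each of $n$ fair coin tosses. They left open what happens with several bits, and with inputs drawn from a distribution on the real line. Behind these questions, as they explain, is the amount of information that can be stored per bit of a neural weight. A weight must hold a little about each of many patterns. How much of its nominal capacity does this requirement cost?

Let $X_1,\dots,X_n$ be i.i.d. real random variables with a continuous distribution function. A memory with states $1,\dots,w$ evolves by $M_{k+1}=f_k(M_k,X_k)$. The rules $f_k$ may be probabilistic and may depend on $k$ and $n$. Write $M=M_{n+1}$, and define¹

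$$J_n(w)=\sup_{f_1,\dots,f_n}\ \min_{1\le k\le n} I(M;X_k). \tag{1}$$

This quantity is the same for all continuous distributions, since each can be transformed into the uniform one. Independence of the inputs gives

$$\sum_{k=1}^n I(M;X_k)\le H(M)\le\ln w. \tag{2}$$

Our object is the *deficit* $\delta_n(w)=\ln w-nJ_n(w)\ge0$. The main results are

$$\delta_n(w)\le\frac nw\ln\Big(1+\frac wn\Big)\qquad(n\ge1,\ w\ge2), \tag{3}$$

$$\delta_n(w)\to1\qquad(w\to\infty,\ w=o(n)). \tag{4}$$

By (3), the condition $w=o(n)$ in (4) is necessary. Measured in bits, as $m\to\infty$, the total $nJ_n(2^m)$ is therefore

$$\begin{cases}m-\log_2e+o(1),&\text{if } m-\log_2n\to-\infty,\\ m-o(1),&\text{if } m-\log_2n\to+\infty.\end{cases}$$

The converse half of (4) holds for every independent source and every rule, sequential or not.

For fair coin tosses, the interleaving construction of [1] retains order $m^2/n^2$ about each input. Later work on memory-limited inference has largely concerned testing and estimating the law of the source; see [2], [3]. The quantity $I(M;X_k)$ itself governs separate decoding in group testing and fingerprinting [4], [5]. Laarhoven [5] evaluates it for several binary-output rules. For example, the OR of sparse inputs retains $\ln2$ bits in total as $n\to\infty$, the efficiency familiar from the associative memory of Willshaw *et al.* [6]. Those calculations concern particular rules. For large $w$ and unrestricted rules and sources, we know of no earlier bound better than (2).

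The proof attaches a product likelihood ratio to each state. Such a ratio can become large in two ways.

- It may make a few large jumps. Their number is then nearly Poisson, and is the right number with probability at most about $1/e$.
- It may grow gradually. Once most of the inputs are revealed, such states then compete no more efficiently than the points of a Poisson process.

Both mechanisms cost one nat, and so does any combination of them.

Section II proves (3) and (4). Section III treats rules that ignore the order of the inputs, and lists what remains undetermined.

¹*On Notation.* Information is measured in nats unless bits are specified. We write $x_+=\max(x,0)$ and $\|\xi\|=(E\xi^2)^{1/2}$. Asymptotic statements refer to a sequence of problems whose index is suppressed. The letter $C$ denotes absolute constants.

## II. Information Bounds

Let $X_1,\dots,X_n$ be independent, and let $M$ be any finite-valued random variable defined jointly with them. For each state $a$ with $p_a=P\{M=a\}>0$, put

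$$r_{ak}=\frac{P\{M=a\mid X_k\}}{p_a},\qquad D_{ak}=E(r_{ak}\ln r_{ak}).$$

Thus $Er_{ak}=1$, and $D_{ak}$ is the relative entropy of the law of $X_k$ given $M=a$ with respect to its prior law. We have

$$I(M;X_k)=\sum_ap_aD_{ak},\qquad\sum_kD_{ak}\le\ln\frac1{p_a}. \tag{5}$$

The inequality follows from superadditivity of relative entropy with respect to a product measure, since the conditional law of the whole sequence has density at most $1/p_a$.

### A. Deterministic Rules

*Example—Running Maximum:* Quantize $X_k$ to $\xi_k\in\{1,\dots,w\}$ so that $P\{\xi_k\le j\}=(j/w)^{1/n}$. Set $M_1=1$ and $M_{k+1}=\max(M_k,\xi_k)$. Then $M$ is uniform. For $w=2$ this is, up to labels, the unbroken runs rule of [1] applied to biased bits.

Let $i_n$ be the common value of $I(M;X_k)$. The maximum of $N$ quantized inputs in the scheme of length $nN$ is distributed as one quantized input in the scheme of length $n$. Superadditivity therefore gives $ni_n\ge nNi_{nN}$.

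Let $N\to\infty$. For $j\ge2$, we have $nN\,P\{\xi_1=j\}\to\ln(j/(j-1))$. The law of $M$ given $\xi_1=j$ tends to the law of $\max(j,M)$, whose relative entropy from the uniform law is $(j/w)\ln j$. Hence

$$ni_n\ge\sum_{j=2}^w\frac jw\ln j\,\ln\frac j{j-1}\ge\frac{\ln w!}{w}\ge\ln w-1. \tag{6}$$

*Example—First Success:* Choose $0=t_0\le t_1\le\dots\le t_n=1$. If $t_{k-1}<t_k$, transform $X_k$ into a variable $U_k$ uniform on $(t_{k-1},1]$, and call epoch $k$ a success if $U_k\le t_k$. Put $\xi_k=\lceil wU_k\rceil$ at a success, and $\xi_k=w$ at every other epoch. Set $M_1=w$ and $M_{k+1}=\min(M_k,\xi_k)$.

The probability of no success through epoch $k$ is $1-t_k$. The value $U$ of $U_k$ at the first success is therefore uniform on $(0,1]$, and $M=\lceil wU\rceil$ is uniform.

*Theorem 1:* Inequality (3) holds for all $n\ge1$ and $w\ge2$.

*Proof:* We bound the total information of the first success rule for every choice of the $t_k$, and then equalize its terms. In the first part, epochs with $t_{k-1}=t_k$ are ignored.

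Fix a state $a$ and put $\alpha=(a-1)/w$. Let $b_k$ be the point of $[t_{k-1},t_k]$ nearest to $\alpha$. The event $\{U>\alpha\}$ contains $\{M=a\}$, and it is the intersection of the independent events $\{U_k>b_k\}$. Hence

$$\sum_kD_{ak}=\ln\frac1{1-\alpha}+\sum_kD'_{ak},$$

where $D'_{ak}\ge0$ is the relative entropy with respect to the prior conditioned on $U_k>b_k$. For $a=w$ the right side is at least $\ln w$.

Let $a<w$. Consider only the $j_a$ intervals $(t_{k-1},t_k]$ that meet $(\alpha,\alpha+1/w]$. Write the lengths of the intersections as $x_k/w$, so that $\sum x_k=1$. Under the conditioned prior, the event $\{b_k<U_k\le b_k+x_k/w\}$ has probability

$$e_k=\frac{x_k}{w(1-b_k)}<x_k.$$

Given $M=a$, it has probability at least $x_k$. By data processing,

$$D'_{ak}\ge x_k\ln\frac{x_k}{e_k}+(1-x_k)\ln\frac{1-x_k}{1-e_k}.$$

Since $1-b_k=(1-\alpha)\prod_{i<k}(1-e_i)$ and $\sum_{k>i}x_k\le1-x_i$, we have

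$$\sum_kx_k\ln\frac{x_k}{e_k}\ge\ln\big(w(1-\alpha)\big)+\sum_i(1-x_i)\ln(1-e_i).$$

Put $f(x)=x\ln(1+1/x)$, with $f(0)=0$. Combining these bounds and using convexity,

$$\sum_kD_{ak}\ge\ln w+\sum_k(1-x_k)\ln(1-x_k)\ge\ln w-f(j_a-1).$$

The function $f$ is increasing and concave, and $\sum_a(j_a-1)\le n$. Averaging over $a$ gives $\sum_kI(M;X_k)\ge\ln w-f(n/w)$.

Each $I(M;X_k)=I(M;\xi_k)$ is a continuous function on the simplex of interval lengths, and it vanishes when the $k$th length is zero. Let $F_k$ be the closed set on which it is a largest one among the $n$ informations. Every face of the simplex is covered by the sets $F_k$ indexed by its vertices. The Knaster–Kuratowski–Mazurkiewicz lemma states that closed sets with this property have a common point. At that point all $n$ informations are equal. □

### B. Comparison of Maxima

Fix $0<\kappa<1/10$. For a finite vector $y$ with nonnegative entries, put

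$$\Lambda(y)=\ln\max\big(\kappa,\max_ay_a\big).$$

Two properties will be used repeatedly.

1) $|\Lambda(y)-\Lambda(y')|\le\kappa^{-1}\sum_a|y_a-y'_a|$.

2) Setting to zero any entries that lie outside $[\kappa,1/\kappa]$ lowers $\Lambda$ by at most $2\kappa\ln(1/\kappa)\sum_ay_a$.

The second holds because $\ln(y/\kappa)\le2\kappa\ln(1/\kappa)\,y$ for $y\ge1/\kappa$. For $\beta\ge1$ we also use the smoothed maximum

$$\Lambda_\beta(y)=\frac1\beta\ln\Big(\kappa^\beta+\sum_ay_a^\beta\Big),\qquad 0\le\Lambda_\beta(y)-\Lambda(y)\le\frac1{\beta\kappa}\sum_ay_a. \tag{7}$$

The first assertion is an approximate counterpart of Harris' correlation inequality [7].

*Assertion 1:* Let $u_a\in[0,1]$ be random variables with any joint law, and put $\tau_a=1-Eu_a$. Let $y_a\ge0$ be constants, and let $0\le\tau_0\le1/(2\beta)$. Form $u^*$ by replacing each $u_a$ with $\tau_a\le\tau_0$ by a copy independent of everything else. Then, with products taken entrywise,

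$$E\Lambda_\beta(yu)\le E\Lambda_\beta(yu^*)+\frac{2\beta^2}\kappa\sum_ay_a\tau_a\min(\tau_a,\tau_0).$$

*Proof:* For $t>0$ put $V_a=\exp(-ty_a^\beta u_a^\beta)$, and define $V_a^*$ likewise. The formula $\ln x=\int_0^\infty(e^{-t}-e^{-tx})\,dt/t$ gives

$$E\Lambda_\beta(yu)-E\Lambda_\beta(yu^*)=\frac1\beta\int_0^\infty e^{-t\kappa^\beta}\Big(E\prod_aV_a^*-E\prod_aV_a\Big)\frac{dt}t. \tag{8}$$

Let $\theta_a=1-\exp(-ty_a^\beta)$, and write $V_a=1-\theta_a+W_a$. By convexity, $0\le W_a\le\theta_a(1-u_a^\beta)$, so $EW_a\le\beta\theta_a\tau_a$.

Number the variables in order of increasing $\tau_a$, and make the replacements in that order. Replacing $u_a$ raises the expected product by

$$-\operatorname{Cov}\Big(V_a,\prod_{b>a}V_b\Big)\prod_{c<a}EV_c.$$

Here $\prod_{b>a}V_b$ is a constant plus a variable $W'$ with $0\le W'\le\sum_{b>a}W_b$. The negative of the covariance is therefore at most

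$$EW_a\,EW'\le\beta^2\theta_a\sum_b\theta_b\tau_b\min(\tau_b,\tau_0).$$

Also $EV_c\le1-\theta_c/2$ for $c<a$, and $\sum_a\theta_a\prod_{c<a}(1-\theta_c/2)\le2$. The difference of products in (8) is thus at most $2\beta^2\sum_b\theta_b\tau_b\min(\tau_b,\tau_0)$. Finally,

$$\int_0^\infty e^{-t\kappa^\beta}\theta_b\,\frac{dt}t=\ln\big(1+(y_b/\kappa)^\beta\big)\le\frac{\beta y_b}\kappa.\qquad\square$$

The next assertion produces the constant. Its first step is in the manner of the Lovász local lemma.

*Assertion 2:* Let finitely many integrable variables $T_a\ge0$ be divided into classes $\mathcal S$ and $\mathcal R$, whose means sum to $\mu_{\mathcal S}$ and $\mu_{\mathcal R}$. Suppose that $P\{T_b>0\}\le\gamma<1$ for $b\in\mathcal R$. Suppose also that, in some graph of maximum degree at most $\Delta$, each variable is independent of the family of all other variables not adjacent to it. Then

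$$E\Lambda(T)\le\ln\Big(e\kappa+e\mu_{\mathcal S}+\frac{\mu_{\mathcal R}}{1-\gamma}\Big)-1+\frac{\gamma\Delta}\kappa(\mu_{\mathcal S}+\mu_{\mathcal R}).$$

*Proof:* Fix $y>0$, put $q_a=P\{T_a>y\}$, and list $\mathcal S$ before $\mathcal R$. Let $F_b$ be the event that all variables preceding $b$ are at most $y$. Dropping the conditions on the neighbors of $b$, and then restoring them, gives

$$P\big(F_b\cap\{T_b>y\}\big)\le q_b\Big(P(F_b)+\sum_{a\sim b}q_a\Big).$$

Iterate over $b\in\mathcal R$, and use $1-q_b\ge e^{-q_b/(1-\gamma)}$. With $N(y)=\sum_{b\in\mathcal R}q_b/(1-\gamma)$, we obtain

$$P\Big\{\max_aT_a\le y\Big\}\ge P\Big\{\max_{a\in\mathcal S}T_a\le y\Big\}e^{-N(y)}-\gamma\Delta\sum_aq_a. \tag{9}$$

Let $v(t)=\inf\{y\ge0:N(y)\le t\}$, and let $\zeta$ be an independent exponential variable of mean one. Then

$$P\{v(\zeta)\le y\}=e^{-N(y)},\qquad\int_0^\infty v(t)\,dt=\frac{\mu_{\mathcal R}}{1-\gamma}.$$

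Put $y_0=\max(\kappa,\max_{a\in\mathcal S}T_a)$. Taking complements in (9) and integrating against $dy/y$ over $(\kappa,\infty)$ gives

$$E\Lambda(T)\le E\ln\max\big(y_0,v(\zeta)\big)+\frac{\gamma\Delta}\kappa(\mu_{\mathcal S}+\mu_{\mathcal R}).$$

Let $t_0=N(y_0)$, so that $v(\zeta)>y_0$ exactly when $\zeta<t_0$. Define

$$W=\begin{cases}v(\zeta)e^\zeta,&\zeta<t_0,\\ y_0e^{t_0+1},&\zeta\ge t_0.\end{cases}$$

Given $y_0$ and the event $\zeta\ge t_0$, the mean of $\zeta$ is $t_0+1$. Therefore

$$E\ln W=E\ln\max\big(y_0,v(\zeta)\big)+1.$$

On the other hand, $EW\le\mu_{\mathcal R}/(1-\gamma)+eEy_0$, and $Ey_0\le\kappa+\mu_{\mathcal S}$. Jensen's inequality completes the proof. □

### C. The One-Nat Inequality

Throughout this subsection the inputs are independent, with arbitrary laws. We assume that there are numbers $\lambda\to\infty$ and sets $G$ of states such that

$$P\{M\in G\}\to1,\qquad p_a\le e^{-\lambda}\quad(a\in G). \tag{10}$$

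We also assume one of two conditions, each of which limits the role of a single input:

(i) $p_a\ge e^{-4\lambda}$ for $a\in G$, and $\max_k\sum_{a\in G}D_{ak}=o(\lambda)$;

(ii) $\max_{a\in G}\sum_kD_{ak}^2\to0$.

The estimates below are uniform in $a\in G$ and in $k$, and hold far enough along the sequence.

In case (i), choose $\sigma=o(\lambda)$ such that

$$\ln\lambda+\max_k\sum_{a\in G}D_{ak}=o(\sigma),$$

and put $\tau_0=e^{-2\sigma}$. Call the pair $(a,k)$ *heavy* if $D_{ak}>\lambda^{-2}$, and *light* otherwise. By (5), each state belongs to at most $4\lambda^3$ heavy pairs.

In case (ii), call every pair light, and put $\sigma=\sqrt\lambda$ and $\tau_0=2\max_{a\in G,k}\sqrt{D_{ak}}$.

In both cases,

$$\sigma\to\infty,\quad\sigma=o(\lambda),\quad\tau_0\to0,\quad D_{ak}=o(\sigma),\quad\sum_{k:\,(a,k)\text{ light}}D_{ak}^2\to0. \tag{11}$$

Let $L_a=\prod_kr_{ak}$, and let $Q_a$ be the law of the inputs with density $L_a$. Under $Q_a$, the variables $z_{ak}=\ln r_{ak}$ are independent with means $D_{ak}$. Since $r\ln(1/r)\le1$, the mean of $(z_{ak})_+$ is at most $D_{ak}+1$. Hence

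$$Q_a\{z_{ak}>\sigma-1\}=o(1). \tag{12}$$

Give each pair a cap $R_{ak}$, equal to $1$ if it is light and to $e^\sigma$ if it is heavy. With $s=1/\sigma$, define

$$g_{ak}=E\big(\sqrt{r_{ak}}-\sqrt{R_{ak}}\big)_+^2,\qquad d_{ak}=1-Er_{ak}^{1-s}\ge0.$$

Write $g_a$ and $d_a$ for the sums of these quantities over $k$.

*Assertion 3:* If $g_a>1$, then every interval $I$ of length $\ell\ge2$ satisfies

$$Q_a\{\ln L_a\in I\}\le\frac{C\ell}{\sqrt{g_a-1}}.$$

*Proof:* We use Esseen's form [8] of the Kolmogorov–Rogozin inequality. It states that, for independent variables $z_k$ with independent copies $\hat z_k$,

$$P\Big\{\sum_kz_k\in I\Big\}\le C\ell\Big(\sum_kE\min\{(z_k-\hat z_k)^2,\ell^2\}\Big)^{-1/2}.$$

We bound each term of the last sum under $Q=Q_a$, omitting subscripts. For a heavy pair, (12) shows that the term is at least

$$2Q\{z>\sigma\}\,Q\{z\le\sigma-1\}\ge Q\{z>\sigma\}\ge g.$$

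For a light pair, put $\xi=1-e^{-z/2}$ and $h=E(\sqrt r-1)^2$. Then

$$E_Q\xi=h/2,\qquad E_Q\xi^2\le h,\qquad E_Q\xi_+^2=g.$$

As $\xi\le z/2$, we also have $g\le h\le D$. The variable $\bar\xi=\max(\xi,-1)$ lies between $\xi$ and $\xi+\xi^2/4$. Thus $0\le E_Q\bar\xi\le D$, and $\operatorname{Var}_Q\bar\xi\ge g-D^2$.

Moreover, $\bar\xi$ is a 1-Lipschitz function of $z$ with values in $[-1,1]$. The term is therefore at least $g-D^2$. Summing and using (11) gives the result. □

The following is a Poisson-type anticoncentration bound. Fox, Kwan, and Sauermann [9] give related bounds with the same constant.

*Assertion 4:* Fix $B$ and $\ell$. Uniformly over states with $d_a\le B$ and intervals $I\subset[\lambda/2,\infty)$ of length $\ell$,

$$Q_a\{\ln L_a\in I\}\le e^{-1}+o(1).$$

*Proof:* Omit the subscript $a$. The function

$$\phi(r)=(1-s)r+s-r^{1-s}$$

is nonnegative, and $E\phi(r_k)=d_k$. For $s\le1/4$ and $r>e^{2\sigma}$, we have $\phi(r)\ge r/2$. Consequently $\pi_k=Q\{z_k>2\sigma\}\le2d_k$, and $\sum_k\pi_k\le2B$.

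Let $z'_k$ and $z''_k$ have the laws of $z_k$ conditioned on $z_k\le2\sigma$ and on $z_k>2\sigma$, respectively. (If $\pi_k=0$, take $z''_k=3\sigma$.) Let $\eta_k$ be Bernoulli with mean $\pi_k$, and take all these variables independent. Under $Q$, the variable $\ln L$ is distributed as

$$Z'+\sum_k\eta_k(z''_k-z'_k),\qquad Z'=\sum_kz'_k.$$

Replace $z''_k-z'_k$ by $j_k=\max(z''_k-z'_k,\sigma)$. This changes the $k$th term only if $\eta_k=1$ and $z'_k>\sigma$. Next replace $\eta_k$ by a Poisson variable $N_k$ of mean $\pi_k$, coupled to differ from it with probability at most $\pi_k^2$. By (12), the two replacements change the sum with probability $o(1)\sum_k\pi_k=o(1)$.

We next show that $Z'$ rarely reaches $I$. Both $\phi(r)$ and $r^{1+s}-(1+s)r+s$ vanish, with their first derivatives, at $r=1$. Comparing second derivatives gives

$$r^{1+s}\le(1+s)r-s+2e^4\phi(r)\qquad(0\le r\le e^{2\sigma}).$$

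The right side is positive for larger $r$. Hence $Ee^{sz'_k}\le(1+2e^4d_k)/(1-\pi_k)$, and

$$P\{Z'\ge\lambda/2\}\le\exp\big(CB-\lambda/(2\sigma)\big)\to0.$$

Now condition on all the $z'_k$ and $z''_k$, with $Z'<\lambda/2$. The sum $Z'+\sum_kN_kj_k$ is distributed as a random walk started at $Z'$ and stopped after an independent Poisson number $N$ of steps. Every step is at least $\sigma>\ell$. The walk is therefore in $I$ at no more than one time $i$, and necessarily $i\ge1$. For each $i\ge1$,

$$P\{N=i\}\le e^{-i}i^i/i!\le e^{-1}.\qquad\square$$

*Theorem 2:* Let the inputs be independent and let $M$ be finite-valued. If (10) holds together with (i) or (ii), then

$$\sum_{k=1}^nI(M;X_k)\le H(M)-1+o(1).$$

*Proof:* Put $Y_a=p_aL_a$ for every state, so that $\sum_aEY_a=1$. Then

$$\sum_kI(M;X_k)=E\ln L_M=H(M)+E\ln Y_M\le H(M)+E\Lambda(Y).$$

It suffices to show, for each fixed $\kappa$, that

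$$E\Lambda(Y)\le-1+C\kappa\ln(1/\kappa)+o(1). \tag{13}$$

We modify $Y$ in stages. The *cost* of a stage is an upper bound on the resulting decrease in $E\Lambda$.

Put $\beta=\kappa^{-2}$ and $\ell=\ln(4/\kappa^2)$. Choose $A>1$ so large that the bound in Assertion 3 is at most $\kappa^2$ when $g_a>A$. Then choose $\varepsilon\in(0,1)$, and afterwards $B$, so that

$$4\sqrt{\varepsilon A}\le\kappa^2,\qquad16\beta^2\varepsilon A\le\kappa^2,\qquad2e^{10-\varepsilon B}\le\kappa^2. \tag{14}$$

These constants depend only on $\kappa$.

*Step 1: Deleting states.* Deleting the states outside $G$ costs $P\{M\notin G\}/\kappa=o(1)$. For a state with $g_a>A$, Assertion 3 gives

$$E\big(Y_a;\ \kappa\le Y_a\le1/\kappa\big)=p_aQ_a\{\kappa\le Y_a\le1/\kappa\}\le\kappa^2p_a.$$

By properties 1) and 2), deleting all such states costs $2\kappa\ln(1/\kappa)+\kappa$. From now on, $a\in G$ and $g_a\le A$.

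*Step 2: Capping a small fraction of the factors.* For each pair define

$$u_{ak}=\frac{\min(r_{ak},R_{ak})}{R_{ak}},\qquad\tau_{ak}=1-Eu_{ak},\qquad\tilde r_{ak}=\frac{u_{ak}}{1-\tau_{ak}}.$$

Omit subscripts, and let $\mu=E\min(r,R)$. The distance from $\sqrt r$ to $\sqrt{\min(r,R)}$ is $\sqrt g$, so $1-\sqrt\mu\le\sqrt g$. It follows that

$$\|\sqrt r-\sqrt{\tilde r}\|\le2\sqrt g. \tag{15}$$

For light pairs $\tau=1-\mu$, and for heavy pairs (12) gives $\mu\ge1/2$. Thus

$$\tau\le2\sqrt g\le2\sqrt D\quad\text{(light)},\qquad\frac1{1-\tau}\le2e^\sigma\quad\text{(heavy)}. \tag{16}$$

Form a random set $K$, independent of the inputs, by including each epoch independently with probability $\varepsilon$. Put

$$L_{a,K}=\prod_{k\in K}r_{ak},\qquad\tilde L_{a,K}=\prod_{k\in K}\tilde r_{ak},\qquad T_a=p_a\tilde L_{a,K}\prod_{k\notin K}r_{ak}.$$

Squared Hellinger distance is subadditive over products. By the Cauchy–Schwarz inequality, (15), and (14),

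$$E|L_{a,K}-\tilde L_{a,K}|\le2\Big\|\sqrt{L_{a,K}}-\sqrt{\tilde L_{a,K}}\Big\|\le4\sqrt{\varepsilon A}\le\kappa^2. \tag{17}$$

Hence $E|Y_a-T_a|\le\kappa^2p_a$, and replacing $Y$ by $T$ costs $\kappa$.

*Step 3: Decoupling.* Call a pair $(a,k)$ with $k\in K$ *private* if $\tau_{ak}\le\tau_0$, and *shared* otherwise. Evaluate each private factor on its own independent copy of $X_k$. Denote the resulting variables by $T_a^*$ and $\tilde L^*_{a,K}$. The law of each individual variable is unchanged.

Make these replacements one epoch at a time. At epoch $k$, apply Assertion 1 conditionally on $K$ and on all variables belonging to other epochs. Given $K$, the coefficient $y_a$ of $u_{ak}$ has mean $p_a/(1-\tau_{ak})$. By (16), for each state,

$$E\sum_{k\in K}\frac{\tau_{ak}\min(\tau_{ak},\tau_0)}{1-\tau_{ak}}\le8\varepsilon A+o(1).$$

Indeed, a light pair contributes at most $8g_{ak}$ when $k\in K$. Heavy pairs occur only in case (i), where they contribute at most $4\lambda^3\cdot2e^\sigma\cdot e^{-2\sigma}=o(1)$ in all. By (7) and (14), replacing $T$ by $T^*$ costs $2\kappa+o(1)$.

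*Step 4: Two classes of states.* Let $\mathcal S$ consist of the remaining states with $d_a\le B$, and $\mathcal R$ of those with $d_a>B$.

For $a\in\mathcal S$, put $T'_a=T_a^*\mathbf 1\{\kappa\le T_a^*\le1/\kappa\}$. This costs $2\kappa\ln(1/\kappa)$. For nonnegative $t$ and $y$,

$$t\,\mathbf 1\{\kappa\le t\le1/\kappa\}\le y\,\mathbf 1\{\kappa/2\le y\le2/\kappa\}+2|y-t|.$$

By (10), the event $\kappa/2\le Y_a\le2/\kappa$ confines $\ln L_a$ to an interval of length $\ell$ in $[\lambda/2,\infty)$. Assertion 4 therefore yields

$$ET'_a\le p_a\big(e^{-1}+2\kappa^2+o(1)\big)\qquad(a\in\mathcal S). \tag{18}$$

For $a\in\mathcal R$, put $\rho=e^{10\sigma}$ and $T'_a=T_a^*\mathbf 1\{\tilde L^*_{a,K}\ge\rho\}$. Averaging over $K$, we have

$$E(L_{a,K};\ L_{a,K}<2\rho)\le(2\rho)^sEL_{a,K}^{1-s}=(2\rho)^s\prod_k(1-\varepsilon d_{ak})\le2e^{10-\varepsilon B}.$$

Since $t\mathbf 1\{t<\rho\}\le y\mathbf 1\{y<2\rho\}+|y-t|$, relations (14) and (17) give $E(T_a^*-T'_a)\le2\kappa^2p_a$. This replacement costs $2\kappa$.

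*Step 5: The Poisson comparison.* Condition on $K$ and on the inputs outside $K$. By Markov's inequality, each $T'_a$ with $a\in\mathcal R$ is positive with conditional probability at most $\gamma=1/\rho$.

Join two states if both have a shared pair at some common epoch. Conditionally, this graph has the independence property required in Assertion 2. In case (ii) it has no edges, by (16).

In case (i), every shared pair has $D_{ak}\ge e^{-4\sigma}/4$. A state then belongs to at most $16\lambda e^{4\sigma}$ shared pairs, and an epoch to at most $4\lambda e^{4\sigma}$. The maximum degree is thus at most $\Delta=e^{9\sigma}$, and $\gamma\Delta\to0$.

Apply Assertion 2, and remove the conditioning by Jensen's inequality. Using (18), and $ET'_a\le p_a$ on $\mathcal R$, we obtain

$$E\Lambda(T')\le\ln\Big(e\kappa+(1+2e\kappa^2)\sum_{a\in\mathcal S}p_a+\sum_{a\in\mathcal R}p_a\Big)-1+o(1)\le-1+C\kappa+o(1).$$

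Adding the costs of Steps 1–4 proves (13). □

### D. Maximin Mutual Information

Theorem 2 has a consequence whose hypothesis involves only mutual informations.

*Theorem 3:* Let the inputs be independent, and let $M$ take at most $w$ values. If $w\to\infty$ and $\max_kI(M;X_k)=o(w^{-1}\ln w)$, then

$$\sum_kI(M;X_k)\le\ln w-1+o(1).$$

*Proof:* By (2), we may assume that $H(M)\ge\ln w-1$, that is, $E\ln(wp_M)\le1$. The negative part of $\ln(wp_M)$ has mean at most $1$, so

$$P\{p_M>w^{-1/2}\}\le4/\ln w. \tag{19}$$

Choose $\eta\to0$, with $\eta\ge1/w$, such that $I(M;X_k)\le\eta w^{-1}\ln w$ for all $k$. Put

$$G=\{a:\sqrt\eta/w\le p_a\le w^{-1/2}\},\qquad\lambda=\tfrac12\ln w.$$

Then $P\{M\notin G\}\le\sqrt\eta+4/\ln w$. By (5), $\sum_{a\in G}D_{ak}\le\sqrt\eta\ln w$. Thus (10) and (i) hold, and Theorem 2 applies. □

*Theorem 4:* Let $w\to\infty$.

a) If $w=o(n)$, then for arbitrary independent inputs and every $M$ with at most $w$ values,

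$$n\min_kI(M;X_k)\le\ln w-1+o(1).$$

b) For continuous i.i.d. inputs, $\delta_n(w)\to1$ if and only if $w=o(n)$. If $w/n\to\infty$, then $\delta_n(w)\to0$.

*Proof:* a) Put $J=\min_kI(M;X_k)$. We may assume that $nJ\ge\ln w-1$. Then (2) gives

$$\sum_k\big(I(M;X_k)-J\big)\le1.$$

Let $t=\sqrt{n/w}$, which tends to infinity. At most $1/(tJ)$ epochs have $I(M;X_k)>(1+t)J$. Every other epoch satisfies

$$I(M;X_k)\le(1+t)\frac{\ln w}n=o\Big(\frac{\ln w}w\Big).$$

Theorem 3 does not require $M$ to be a function of the inputs, so it applies to these other epochs alone. It gives $nJ-1/t\le\ln w-1+o(1)$.

b) If $w=o(n)$, combine a) with (6). Otherwise $w/n\ge\alpha>0$ along a subsequence, and there Theorem 1 gives $\delta_n(w)\le\alpha^{-1}\ln(1+\alpha)<1$. The last statement also follows from Theorem 1. □

*Remarks:* The hypothesis of Theorem 3 is sharp. For any $\alpha>0$, the equalized first success rule with $w\sim\alpha n$ has $I(M;X_k)\le(\alpha+o(1))w^{-1}\ln w$, while its deficit stays bounded away from one.

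For fair coin tosses and one bit, access to the whole past raises the average covariance from order $1/n$ to order $1/\sqrt n$ [1]. For continuous inputs, with $w\to\infty$ and $w=o(n)$, Theorem 4 shows that the same privilege adds only $o(1)$ nats to $nJ_n(w)$.

## III. Related Issues

The first success rule avoids the loss for $w\gg n$ by recording which input was responsible for the state. A rule that treats all inputs alike cannot do this. Call $M$ *order-blind* if the pairs $(M,X_k)$ all have the same law. Every symmetric function of i.i.d. inputs is order-blind, including the running maximum and every quantized sum of the form $\sum_k\psi(X_k)$. For such rules the loss persists far beyond $\log_2n$ bits.

*Theorem 5:* Let $w\to\infty$ and $\ln w=o(\sqrt n)$. For i.i.d. inputs, every order-blind $M$ with at most $w$ values satisfies

$$nI(M;X_1)\le\ln w-1+o(1).$$

For continuous inputs, the running maximum attains this bound up to $o(1)$.

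*Proof:* We may again assume that $H(M)\ge\ln w-1$. By (19), the set $G=\{a:w^{-2}\le p_a\le w^{-1/2}\}$ satisfies (10) with $\lambda=\frac12\ln w$. As $D_{ak}$ does not depend on $k$, (5) gives

$$\sum_kD_{ak}^2\le\frac{4(\ln w)^2}n\to0\qquad(a\in G).$$

This is condition (ii). Theorem 2 and (6) complete the proof. □

Theorem 2 can also be read as a statement about dependence. If $M$ is a function of the independent inputs, then

$$H(M)-\sum_kI(M;X_k)=\sum_ap_a\,D\Big(P_{X_1\cdots X_n\mid M=a}\ \Big\|\ \prod_kP_{X_k\mid M=a}\Big).$$

The right side is the total correlation of the inputs given $M$. Under (10) and either (i) or (ii), observing $M$ thus creates at least $1-o(1)$ nats of dependence among inputs that had none.

Venkatesh and Franklin suspected that updating several bits jointly might improve substantially on interleaving the inputs among them. For continuous inputs, interleaving $m$ copies of the one-bit running maximum retains about $0.693m$ bits as $n\to\infty$, by the calculation in [5]. A single running maximum with $2^m$ levels retains at least $m-1.443$ bits. In the range of Theorem 4a, no rule improves on $m-\log_2e$ by a fixed amount.

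Three matters are not settled here. We have not determined the limiting deficit for a fixed number of states. When $w/n$ tends to a positive constant, we have only the bound (3). Finally, we do not know whether the condition $\ln w=o(\sqrt n)$ in Theorem 5 can be relaxed.
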